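# The Price of Adaptive Queries for Truncated Additive Mechanisms without Worst-Case Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive mechanisms are often certified for sequences of queries that are fixed in advance. For symmetric and monotone noise, such a certificate also covers adaptively chosen queries. We determine how far this extends to arbitrary noise when $\varepsilon$ is left unchanged.

Suppose that every fixed sequence of $n$ sensitivity-bounded queries is $(\varepsilon,\delta)$-differentially private. We prove that $n$ adaptive queries are $(\varepsilon,(n\delta)^{1-o(1)})$-differentially private as $n\delta\to0$. For bounded $\varepsilon$, they are $(\varepsilon,\delta^{1-o(1)})$-differentially private as $\delta\to 0$, uniformly in $n$. Both bounds hold for any class of mechanisms, provided that every round uses the same class and fresh randomness.

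We construct symmetric truncated noise showing that both bounds are optimal up to the $o(1)$ terms. When $\varepsilon$ is exponentially large in $n$, adaptivity can raise $\delta$ to $\min\{1,n\delta\}/4$. For every $\varepsilon>0$, two adaptive queries can raise $\delta$ by a factor of order $\ln(1/\delta)$, and this order is exact for two queries.

## 1 Introduction

An additive mechanism answers a query $q$ on a dataset $D$ with $q(D)$ plus independent noise. Truncating the noise gives a hard bound on the error. Sommer, Abfalterer, Zingg, and Mohammadi [13] learn such noise numerically and optimize it for $n$-fold composition.

Their privacy analysis rests on a single pair of worst-case output distributions. Their Shift Invariance theorem supplies this pair when the noise is symmetric and falls monotonically from its center. They then work with independent composition, since adaptive mechanisms can often be reduced to non-adaptive ones. Their Extended Moments Accountant also assumes a worst-case pair. They point out that a numerical method could instead check every deviation of the query, and that their approach could be run with non-monotone models.

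Non-monotone models are of interest because optimized noise can be non-monotone [1, 12]. Such noise, however, need not have a worst-case pair, and the most revealing next query may depend on the earlier answers. We therefore grant the accountant the strongest possible non-adaptive certificate: it has checked all sequences of $n$ deviations exactly. We ask what this certificate says about an adaptive analyst.

Dong, Durfee, and Rogers [6] showed, for exponential mechanisms, that adaptivity can strictly increase $\delta$. They left a strong upper bound on that gap to future work. The best general bound we know, by Regehr et al. [11], inflates both $\varepsilon$ and $\delta$ by a factor that grows with $n$.

**Summary of contribution.**

- We prove an **adaptivity bound at unchanged $\varepsilon$** that needs no worst-case pair, monotonicity, or symmetry.
- We construct **truncated noise with an unbounded adaptivity gap**. The reduction of [13] therefore does not extend to general noise, even up to a constant factor in $\delta$.
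- In the worst case over $\varepsilon$ and the noise, **$\Theta(1/\delta)$ queries are necessary and sufficient** for adaptivity to raise a small $\delta$ to $1/2$.

**Our contribution in detail.** Assume that all fixed sequences of $n$ queries are $(\varepsilon,\delta)$-private. Let $\delta^{ad}$ be the optimal parameter against $n$ adaptive queries at the same $\varepsilon$.

1. Let $M=\min\{n,\ln^2(e+\varepsilon)\}$. If $M\delta\le1$, then $\delta^{ad}\le CM\delta\,e^{C\sqrt{\ln(1/(M\delta))}}$ for an absolute constant $C$ (Theorem 5).
2. For $n\ge2$ and $\varepsilon\ge25\cdot4^n$, some symmetric truncated noise has $\delta^{ad}\ge0.99(1-e^{-n\delta/3})$ (Theorem 8).
3. For $n=2$, we always have $\delta^{ad}\le\delta(1+\ln(1/\delta))$. For every $\varepsilon>0$, there are arbitrarily small $\delta$ for which some symmetric truncated noise has $\delta^{ad}\ge\frac1{11}\delta\ln(1/\delta)$ (Theorem 9).

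## 2 Background

We first recall differential privacy and composition, then additive noise, and finally the inequality that drives our upper bound.

### 2.1 Differential Privacy

**Definition 1 (Approximate Differential Privacy [7]).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-ADP if, for all neighboring $D_0,D_1$ and all events $O$,
$$\Pr[\mathcal M(D_0)\in O]\le e^\varepsilon\Pr[\mathcal M(D_1)\in O]+\delta .$$

We fix an ordered pair $(D_0,D_1)$. Our upper bounds apply to each such pair separately.

#### 2.1.1 Privacy Loss and Distinguishing Events

**Definition 2 (Query Class and Privacy Loss).** A *query class* is a nonempty family of pairs $(P_c,Q_c)$, the output distributions of query $c$ on $D_0$ and $D_1$. The *privacy loss* of $c$ is $L_c=\ln\frac{dP_c}{dQ_c}(o)$ with $o\sim P_c$.

The value $L_c=\infty$ is allowed and marks a distinguishing event. We always have $\mathbb E\,e^{-L_c}\le1$.

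#### 2.1.2 Composition

An analyst asks $n$ queries from the class, and each is answered with fresh randomness. The privacy loss $S$ of the transcript is the sum of the $n$ individual losses. The smallest valid $\delta$ for the transcript is
$$\mathbb E\,(1-e^{\varepsilon-S})_+ , \tag{1}$$
where the expectation is taken under $D_0$; see, e.g., [14].

**Definition 3 (Non-adaptive and Adaptive Composition).** We write $\delta_n^{na}(\varepsilon)$ for the supremum of (1) over all fixed sequences $c_1,\dots,c_n$, with repetitions allowed. We write $\delta_n^{ad}(\varepsilon)$ for the supremum over all analysts who choose each query as a measurable function of the earlier answers.

A randomized analyst is a mixture of deterministic ones, so randomization changes neither supremum.

### 2.2 Sensitivity and Additive Noise

We normalize the sensitivity to $1$. A query matters only through its *shift* $s=q(D_1)-q(D_0)$. A noise density $p$ thus defines the query class
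$$\{(p,\;p(\cdot-s)) : s\in[-1,1]\}.$$
Exchanging $D_0$ and $D_1$ amounts to replacing $s$ by $-s$, so this class covers both orders. We call $p$ a *truncated step noise* if it is constant on each of finitely many bounded intervals and zero elsewhere.

For symmetric and monotone $p$, the shift $s=1$ is the worst case for every $\varepsilon$ [13]. Such dominating pairs compose adaptively [16], so in this case $\delta_n^{ad}=\delta_n^{na}$.

### 2.3 Small Deviations

**Lemma 4 (Feige [8, Theorem 1]).** Let $Y$ be a sum of finitely many independent nonnegative random variables, each with mean at most $1$. For every $t>0$,
$$\Pr[Y<\mathbb EY+t]\ge\min\{t/(1+t),\,1/13\}.$$

## 3 Approach & Theoretic Results

Section 3.1 states the upper bound, and Section 3.2 explains the approach. Section 3.3 introduces the noise behind our examples. All proofs are in the appendix.

### 3.1 Adaptivity without Worst-Case Distributions

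**Theorem 5 (Adaptivity Bound).** There is an absolute constant $C$ with the following property. Take any query class, $n\ge1$, and $\varepsilon\ge0$, and let $M=\min\{n,\ln^2(e+\varepsilon)\}$. If $\delta_n^{na}(\varepsilon)\le\delta$ and $0<M\delta\le1$, then
$$\delta_n^{ad}(\varepsilon)\;\le\; C\,M\delta\,\exp\!\Big(C\sqrt{\ln\tfrac1{M\delta}}\Big).$$

For bounded $\varepsilon$, the right-hand side is $\delta^{1-o(1)}$ however many queries are asked.

### 3.2 Resampling an Adaptive Analyst

After rounding the losses, the theorem reduces to a statement about sums of random variables.

**Proposition 6 (Removing Adaptivity).** Let $\mathcal X\subset[-\Delta,\Delta]\cup\{-\infty\}$ be finite, and let $(\mu_c)$ be a family of distributions on $\mathcal X$. Let $\tau\in\mathbb R$ and $K\ge1$. Suppose that a deterministic adaptive strategy draws $n\ge2$ values from members of this family, and that their sum is at least $\tau$ with probability at least $e^{-K}$.

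Let $\eta>0$ and $B=\lceil\log_2(2+2\Delta/\eta)\rceil$. Then there is a fixed sequence of $n$ members whose independent draws sum to at least $\tau-3\eta$ with probability at least
$$e^{-K-C\sqrt K}\big/\min\{n,B^2\},$$
where $C$ is an absolute constant.

To obtain the fixed sequence, we sample each query independently from a random position of a successful adaptive run. A change of measure, which costs about $e^{-K}$ in probability, gives the sum a mean of at least $\tau$.

The mean is not enough, because a sum can fall short of its mean with probability close to one. A concentration bound would leave a shortfall that has to be paid for in $\varepsilon$. Lemma 4 instead limits the shortfall to a fraction of what a single step can gain over its own mean. One favorable step therefore repairs it.

We obtain this step in two ways. A dedicated query costs a factor of about $n$. Alternatively, we trim the set of successful runs until favorable steps are sufficiently frequent in it, which costs about $B^2$.

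### 3.3 Noise Model

Our examples encode a betting game in the shifts of one density. Fix $n\ge2$ and $\varepsilon>0$, and set
$$a=\varepsilon/n,\qquad \gamma=a/(2n),\qquad \psi(y)=(1-e^{-\gamma y})_+ .$$
A *game* consists of finitely supported measures $\mu_1,\dots,\mu_m$ on $[-1,1]$, each of mass at most $1$. In each of $n$ rounds, the player picks a measure and draws a value from it. With the missing probability, the player is eliminated and receives $0$. A player who draws $y_1,\dots,y_n$ receives $\psi(y_1+\dots+y_n)$.

Let $V^{na}$ and $V^{ad}$ be the best expected payoffs of fixed and adaptive strategies.

**Lemma 7 (Realization).** Let $\rho_0=\big(1+(2m+1)(4+4/a)e^{-a/2}\big)^{-1}$. For every game with $m$ measures and every $\zeta>0$, there are $\rho\in[\rho_0,1]$ and a symmetric truncated step noise with
$$\delta_n^{na}(\varepsilon)\le\rho^nV^{na}+\zeta,\qquad \delta_n^{ad}(\varepsilon)\ge\rho^nV^{ad}.$$

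The noise has a narrow spike at its center and one group of pits for each measure. A shift selects a measure by aligning the spike with its pits. Apart from distinguishing events, the total loss exceeds $\varepsilon$ only if the spike meets a pit in every round.

## 4 Evaluation

We evaluate Theorem 5 against two explicit families of noise.

### 4.1 Many Compositions

The first family encodes the gambler's classical strategy of raising the stake until the first win. A fixed sequence cannot stop after that win.

**Theorem 8 (Linear Gap).** For all $n\ge2$, $\delta\in(0,1)$, and $\varepsilon\ge25\cdot4^n$, there is a symmetric truncated step noise with
$$\delta_n^{na}(\varepsilon)\le\delta,\qquad \delta_n^{ad}(\varepsilon)\ge0.99\,(1-e^{-n\delta/3})\ge\tfrac14\min\{1,n\delta\}.$$

Together, Theorems 5 and 8 show that the worst adaptive parameter over all $\varepsilon$ and all noise is $(n\delta)^{1-o(1)}$ as $n\delta\to0$. They also show that reaching $\delta_n^{ad}\ge1/2$ requires $n=\Omega(1/\delta)$, while $n\ge12/\delta$ suffices to reach $0.97$.

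At $\varepsilon=25\cdot 4^n$, we have $n=\Theta(\ln\varepsilon)$. Taking $\delta=1/n$ shows that $M$ in Theorem 5 can be replaced neither by $o(n)$ nor by $o(\ln\varepsilon)$.

### 4.2 Two Compositions

The second family works at every positive $\varepsilon$, including the value $0.3$ used in [13].

**Theorem 9 (Logarithmic Gap).**

1. If a query class has $\delta_2^{na}(\varepsilon)\le\delta$ with $0<\delta\le1$, then $\delta_2^{ad}(\varepsilon)\le\delta(1+\ln(1/\delta))$.
2. For every $\varepsilon>0$, there are arbitrarily small $\delta>0$ for which some symmetric truncated step noise has
$$\delta_2^{na}(\varepsilon)\le\delta,\qquad\delta_2^{ad}(\varepsilon)\ge\tfrac1{11}\,\delta\ln(1/\delta).$$

Hence the exponential factor in Theorem 5 cannot be replaced by a constant.

## 5 Discussion

**What remains of the worst-case pair.** The analyst behind the factor $B^2$ draws all shifts independently from one finitely supported distribution. Its transcript is the $n$-fold self-composition of a single pair, in which the random shift is revealed along with the answer. For additive noise and $M=\ln^2(e+\varepsilon)$, Theorem 5 therefore needs its hypothesis only for such self-compositions. The relevant distribution may depend on $n$ and $\varepsilon$, and we give no efficient way to find it.

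**Why a fixed $\varepsilon$.** The optimizer of [13] fixes $\varepsilon$ and reports the resulting $\delta$, so this is the quantity that adaptivity puts at risk. Our examples concern exactly this quantity. Their finite total losses never exceed $(1+\frac1{2n})\varepsilon$, so they do not exhibit a large gap in $\varepsilon$.

**Limitations.** The constant $C$ is large, and Theorem 5 is not meant as a numerical accountant. The examples are designed for their gap and not for utility. Two quantitative questions remain open. For bounded $\varepsilon$, the worst gap lies between order $\ln(1/\delta)$ and $e^{O(\sqrt{\ln(1/\delta)})}$. The correct power of $\ln\varepsilon$ in $M$ lies between $1$ and $2$.

## 6 Related Work

**Composition.** Dong et al. [6] proved a strict adaptivity gap for bounded-range mechanisms. Cesar and Rogers [5] studied adaptivity and ordering for mixtures of bounded-range and pure DP mechanisms. Zhu et al. [16] showed that dominating pairs exist and compose adaptively. A dominating pair need not be realized by any query, so this does not bound $\delta^{ad}$ in terms of $\delta^{na}$.

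**Privacy filters.** Regehr et al. [11] and Tran et al. [15] showed that the natural privacy filter can fail. This filter only requires the realized query sequence to pass non-adaptive accounting. Our hypothesis is stronger, which makes the upper bound less general and the examples more demanding.

For queries whose privacy-loss distribution is the same in both orders, Regehr et al. prove a guarantee of $(\chi(\varepsilon+1),\chi\delta)$ with $\chi=O_{\varepsilon,\delta}(\log n)$. It applies under our hypothesis and is the closest earlier bound. Theorem 5 may lose more in $\delta$, but it keeps $\varepsilon$, needs no symmetry, and is independent of $n$ for bounded $\varepsilon$.

**Adaptivity elsewhere.** For a fixed pair of classical channels, adaptivity does not improve asymptotic error exponents [10], although it can help for finitely many uses [9]. Our bound is uniform over the class, which may depend on $n$ and $\delta$. The separations in [3, 4] concern mechanisms that may keep state between answers.

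**Optimal noise and truncation.** Sommer et al. [13] provide the setting and the monotone case. Non-monotone optimized noise appears in [1, 12]. Our proofs use Feige's inequality [8] together with standard type-counting and change-of-measure arguments.

## 7 Conclusion

For general truncated noise, a non-adaptive certificate does not transfer to adaptive queries, even up to a constant factor in $\delta$. For bounded $\varepsilon$, however, it preserves $\ln(1/\delta)$ to first order under any number of compositions. For unrestricted $\varepsilon$, the worst-case guarantee is $(n\delta)^{1-o(1)}$, and symmetric truncated additive noise attains it.

## A Adaptivity Bound (Full Proof)

Throughout, $C$ and the constants in $O(\cdot)$ are absolute, and $C$ may change from line to line. We first work in the setting of Proposition 6.

**Paths and edges.** After a history $h\in\mathcal X^k$ with $0\le k<n$, the strategy draws from $\mu_{c(h)}$. Let $P$ be the resulting distribution on paths in $\mathcal X^n$. We discard paths of probability zero. Let $A$ be the set of paths with sum at least $\tau$.

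For a nonempty set $E$ of paths, write $P_E=P(\cdot\mid E)$, with expectation $\mathbb E_E$. Write $P_E(h)$ for the probability that the path starts with $h$.

An *edge* is a pair $z=(h,x)$ of a history and a next *value* $x$. A path consists of $n$ edges $z_1,\dots,z_n$. An *edge of $E$* is one that lies on a path in $E$. For edges of $A$ and edges of $E\subseteq A$, respectively, define
$$\ell(h,x)=\ln\frac{P_A(x\mid h)}{P(x\mid h)},\qquad r_E(h,x)=\ln\frac{P_E(x\mid h)}{P_A(x\mid h)} .$$
On every path of $A$ and of $E$, respectively, the chain rule gives
$$\sum_k\ell(z_k)=\ln\frac1{P(A)}\le K,\qquad \sum_k r_E(z_k)=\ln\frac1{P_A(E)}. \tag{2}$$

Let $\varphi(t)=t-1+e^{-t}$. This function is convex and nonnegative. It satisfies $\varphi(t)\ge-t-1$ for all $t$ and $\varphi(t)\ge t^2/3$ for $t\le1$. Since $\mathbb E_A[e^{-\ell}\mid h]\le1$ and $\mathbb E_E[e^{-r_E}\mid h]\le1$, equation (2) implies
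$$\mathbb E_A\sum_k\varphi(\ell(z_k))\le K,\qquad \mathbb E_E\sum_k\varphi(r_E(z_k))\le\ln\frac1{P_A(E)}. \tag{3}$$

The *level* of an edge $z$ of $A$ is $\max\{1,\lceil\ell(z)\rceil\}$. Finally, set
$$J=\lceil24K\rceil,\qquad \kappa=3\sqrt J+\ln4,\qquad G(x)=\max_h\mu_{c(h)}([x,\infty)).$$

**Lemma 10 (Regular Paths).** There are integers $N_1,\dots,N_J\ge0$ with sum $n$ that satisfy
$$\sum_{j\ge2}jN_j\le J,\qquad\prod_{j\ge2}(N_j+1)\le e^{3\sqrt J},$$
and there is a set $E_0\subseteq A$ with $P_A(E_0)\ge2e^{-\kappa}$, such that on every path of $E_0$:

1. exactly $N_j$ edges have level $j$;
2. the sum of $\ell^2$ over the edges of level $1$ is at most $12K$;
3. every edge $(h,x)$ of level $j$ has $G(x)\ge e^{-j}/(4nJ)$.

**Proof of Lemma 10.** By (3) and Markov's inequality, $\sum_k\varphi(\ell(z_k))\le4K$ with $P_A$-probability at least $3/4$. Such a path has property 2. An edge of level $j\ge2$ has $\varphi(\ell)\ge\varphi(j-1)\ge j/6$. The level counts of such a path therefore satisfy $\sum_{j\ge2}jN_j\le J$.

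Fix a history $h$ and a level $j\le J$. The values $x$ with $G(x)<e^{-j}/(4nJ)$ have total $\mu_{c(h)}$-mass at most $e^{-j}/(4nJ)$, as we see by considering the smallest of them. On edges of level $j$, we have $P_A(x\mid h)\le e^j\mu_{c(h)}(x)$. A union bound over $n$ steps and $J$ levels shows that property 3 fails at some level $j\le J$ with $P_A$-probability at most $1/4$.

The remaining paths have $P_A$-probability at least $1/2$. The sequences $(N_j)_{j\ge2}$ with $\sum_{j\ge 2} jN_j\le J$ correspond to the integer partitions of $J$, by padding with ones. There are at most $e^{\pi\sqrt{2J/3}}\le e^{3\sqrt J}$ of them [2]. Let $E_0$ consist of the remaining paths with the most likely sequence. Then $P_A(E_0)\ge\frac12e^{-3\sqrt J}=2e^{-\kappa}$.

The product $\prod_{j\ge2}(N_j+1)$ counts the sequences that are coordinatewise at most $(N_j)_{j\ge2}$. It is thus also at most $e^{3\sqrt J}$. ∎

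**Three distributions on edges.** For nonempty $E\subseteq E_0$, define the probability distributions
$$\nu_E(h,x)=\frac{P_E(h)P_E(x\mid h)}n,\qquad \xi_E(h,x)=\frac{P_E(h)P_A(x\mid h)}n,\qquad \sigma_E(h,x)=\frac{P_E(h)P(x\mid h)}n .$$
On edges of $E$, we have $\nu_E=e^{r_E}\xi_E$ and $\xi_E=e^{\ell}\sigma_E$.

A randomized non-adaptive strategy can generate independent samples from $\sigma_E$. It samples the histories $h$ in advance and draws from the corresponding $\mu_{c(h)}$.

The distribution $\nu_E$ describes a uniformly random edge of a path drawn from $P_E$. It gives level $j$ the mass $N_j/n$. From now on, we consider only levels with $N_j\ge1$. For a function $F$ on edges, let $\langle F\rangle_j$ be its $\nu_E$-mean conditioned on level $j$. Then
$$\sum_jN_j\langle F\rangle_j=\mathbb E_E\sum_kF(z_k). \tag{4}$$
Let $m_j=\langle x\rangle_j$, and let $b_j$ be the largest value of a level-$j$ edge of $E$. The *gap* of $E$ is $g=\max_j(b_j-m_j)$.

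**Lemma 11 (Resampling).** Let $E\subseteq E_0$ satisfy $P_A(E)\ge e^{-\kappa}$. Fix a level $i$ and a possibly empty set $H$ of level-$i$ edges of $E$. There is a set $\mathcal F$ of $(n-1)$-tuples of edges of $E$ with
$$\sigma_E^{\otimes(n-1)}(\mathcal F)\ge e^{\,i-K-C\sqrt K}$$
such that every tuple in $\mathcal F$ has total value at least $\tau-m_i-g/4$ and at most $100\,n\nu_E(H)$ entries in $H$.

**Proof of Lemma 11.** Let $N_j'=N_j$ for $j\ne i$, and let $N_i'=N_i-1$. Let $R$ be $\nu_E^{\otimes(n-1)}$ conditioned on having the level counts $(N'_j)$. The conditioning event has probability
$$\omega=(n-1)!\prod_j\frac{(N_j/n)^{N_j'}}{N_j'!}=n!\prod_j\frac{(N_j/n)^{N_j}}{N_j!}=\frac{t(n)}{\prod_jt(N_j)},$$
where $t(N)=N!\,e^N/N^N$ and $t(0)=1$. The sequence $t$ is increasing, and $t(N)\le e\sqrt N\le(N+1)^2$ for $N\ge1$. Using $t(n)\ge t(N_1)$ and Lemma 10, we get $\omega\ge e^{-6\sqrt J}$.

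Up to their order, the edges drawn from $R$ are independent, and $N'_j$ of them follow $\nu_E$ conditioned on level $j$. We impose three conditions, none of which depends on the order.

*Values.* By (4), $\sum_jN_jm_j\ge\tau$, so the total value has $R$-mean at least $\tau-m_i$. If $g>0$, apply Lemma 4 with $t=1/4$ to the variables $(b_j-x)/g$. With probability at least $1/13$, the total value is at least $\tau-m_i-g/4$. If $g=0$, the total value is constant and the same conclusion holds.

*Likelihood.* By (2) and (4), $\sum_jN_j\langle\ell\rangle_j\le K$. Property 2 gives $N_1\langle\ell^2\rangle_1\le12K$ if level $1$ occurs. Hence $\langle\ell\rangle_1\ge-\sqrt{12K}$, while $\langle\ell\rangle_j\ge j-1$ for $j\ge2$. In both cases, $\langle\ell\rangle_i\ge i-5\sqrt K$.

Under $R$, the sum of $\ell$ therefore has mean at most $K-i+5\sqrt K$. At each level $j\ge2$, the function $\ell$ lies in an interval of length $1$. The variance of the sum is thus at most
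$$12K+\sum_{j\ge2}N_j/4\le12K+J/8\le16K .$$
By Chebyshev's inequality, except with probability $1/100$,
$$\sum\ell\le K-i+45\sqrt K. \tag{5}$$

*Entries in $H$.* Their expected number is at most $n\nu_E(H)$. It exceeds $100\,n\nu_E(H)$ with probability at most $1/100$.

Let $\mathcal F$ be the set of tuples in the support of $R$ that meet all three conditions. Then $R(\mathcal F)\ge1/13-1/50>1/20$.

It remains to change the measure. By (2) and (4), $\sum_jN_j\langle r_E\rangle_j\le\kappa$. By (3), (4), and Jensen's inequality, $\varphi(\langle r_E\rangle_i)\le\kappa$, so $-\langle r_E\rangle_i\le\kappa+1$. Consequently,
$$\mathrm{KL}\big(R\,\|\,\xi_E^{\otimes(n-1)}\big)=\ln\frac1\omega+\sum_jN_j'\langle r_E\rangle_j\le6\sqrt J+2\kappa+1=O(\sqrt K).$$
By data processing, this divergence is at least
$$R(\mathcal F)\ln\big(1/\xi_E^{\otimes(n-1)}(\mathcal F)\big)-\ln2 .$$
Hence $\xi_E^{\otimes(n-1)}(\mathcal F)\ge e^{-C\sqrt K}$. The claim follows from $\sigma_E=e^{-\ell}\xi_E$ and (5). ∎

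**Proof of Proposition 6.** We give a randomized non-adaptive strategy for each term of the minimum. By averaging, some fixed sequence does at least as well.

**The factor $n$.** Apply Lemma 11 with $E=E_0$, $H=\emptyset$, and a level $i$ with $b_i-m_i=g$. Draw $n-1$ edges independently from $\sigma_E$. For the last draw, use a distribution that attains $G(b_i)$.

By property 3, the last value is at least $b_i$ with probability at least $e^{-i}/(4nJ)$. If the first $n-1$ edges also form a tuple in $\mathcal F$, the sum is at least $\tau-m_i-g/4+b_i\ge\tau$. Both events occur with probability at least $e^{-K-C\sqrt K}/(4nJ)$. We absorb $4J$ into $e^{C\sqrt K}$.

**The factor $B^2$.** Let $\alpha=1/(8B)$. Call a level-$j$ edge of $E$ *high* if its value exceeds $m_j+g/4-3\eta$, where $m_j$ and $g$ refer to $E$. Call $E$ *good* if a path drawn from $P_E$ contains a high edge with probability greater than $\alpha$. We first find a good set.

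Let $Y_j$ be the average value of the level-$j$ edges on a path. Then $Y_j\le b_j\le m_j+g$ and $\mathbb E_EY_j=m_j$.

If $g\le\eta$, then $E$ is good. Indeed, fix any level $j$. By Markov's inequality, $Y_j>b_j-2\eta$ with probability at least $1/2$, and every such path contains a high edge.

If $E$ is not good, delete all paths that contain a high edge. The deleted fraction is some $\beta\le\alpha\le1/8$. The new maxima and means satisfy
$$b_j'\le m_j+g/4,\qquad m_j\le(1-\beta)m_j'+\beta(m_j+g).$$
Thus $m_j'\ge m_j-g/7$, and the new gap is at most $g/4+g/7\le g/2$.

The gap of $E_0$ is at most $2\Delta$. After at most $B$ rounds of deletion, we therefore reach a good set $E$. It satisfies $P_A(E)\ge(1-\alpha)^BP_A(E_0)\ge e^{-\kappa}$.

Next, we bound the likelihood ratio on high edges. Let $W(h)=P_A(E\mid h)$ and $w=\alpha e^{-\kappa}/2$. By Bayes' rule,
$$r_E(h,x)=\ln\frac{W(hx)}{W(h)}\le\ln\frac1{W(h)} .$$
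Consider the paths of $E$ that pass through a history with $W<w$. Conditioning on the first such history shows that their $P_A$-probability is at most $w$. Their $P_E$-probability is then at most $\alpha/2$.

So, with $P_E$-probability at least $\alpha/2$, the path contains a high edge with $r_E\le\ln(1/w)$. For some level $i$, the set $H$ of such edges of level $i$ therefore satisfies
$$\theta:=n\nu_E(H)\ge\frac{\alpha}{2J},\qquad n\sigma_E(H)\ge\theta\,w\,e^{-i}.$$

Take $\mathcal F$ from Lemma 11, and draw all $n$ edges independently from $\sigma_E$. Let $T_k$ be the event that the $k$-th edge is in $H$ and the others form a tuple in $\mathcal F$. On $T_k$, the sum is at least $\tau-3\eta$.

An outcome in $T_k$ has at most $1+100\theta$ entries in $H$, so it belongs to at most that many of the events $T_1,\dots,T_n$. Since $\theta/(1+100\theta)$ is increasing in $\theta$,
$$\Pr\Big[\bigcup_kT_k\Big]\ge\frac{\theta we^{-i}}{1+100\theta}\,e^{\,i-K-C\sqrt K}\ge\frac{\alpha w}{202J}\,e^{-K-C\sqrt K}.$$
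We have $\alpha w=e^{-\kappa}/(128B^2)$ and $\kappa=O(\sqrt K)$, which gives the claim. ∎

**Proof of Theorem 5.** Let $v=\delta_n^{ad}(\varepsilon)$. We may assume $n\ge2$ and $v>0$. With $\Lambda=1+\ln(1/v)$, we show
$$M\,\delta_n^{na}(\varepsilon)\ge v\,e^{-C\sqrt\Lambda}. \tag{6}$$
This suffices. If $v\le M\delta$, there is nothing to prove. Otherwise $\Lambda\le1+\ln(1/(M\delta))$, and (6) gives the theorem.

We add a trivial query with loss $0$ to the class. This does not increase $\delta_n^{na}$, since discarding an answer is post-processing.

*Choosing a threshold.* Take an analyst for which (1) exceeds $v/2$. Since $(1-e^{\varepsilon-S})_+\le\min\{1,(S-\varepsilon)_+\}$,
$$\int_{v/4}^1\Pr[S\ge\varepsilon+u]\,du>v/4 .$$
As $\int_{v/4}^1du/u\le2\Lambda$, some $u\in[v/4,1]$ satisfies
$$\Pr[S\ge\varepsilon+u]\ge\beta:=\frac v{8\Lambda u}.$$

*Bounding the losses.* Let the analyst switch to the trivial query once the accumulated loss $S_k$ reaches $\varepsilon+u$. The process $e^{-S_k}$ is a nonnegative supermartingale. With $y=\ln(2/\beta)$, the maximal inequality gives $\Pr[\min_kS_k\le-y]\le\beta/2$.

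With probability at least $\beta/2$, the accumulated loss thus reaches $\varepsilon+u$ and stays in $(-y,\varepsilon+u)$ until then. Let $\Delta=\varepsilon+1+y$. On this event, all losses are at least $-\Delta$, and only the loss that crosses the threshold can exceed $\Delta$. Capping that loss at $\Delta$ leaves a total of at least $\varepsilon+u$.

*Rounding.* Take a finite grid in $[-\Delta,\Delta]$ that contains both endpoints and has mesh at most $u/(4n)$. Round each loss down to the grid, and round losses below $-\Delta$ to $-\infty$. Write $X_c$ for the rounded version of $L_c$, so that $X_c\le L_c$. The rounded losses sum to at least $\tau=\varepsilon+3u/4$ with probability at least $\beta/2$.

Define $V_n(t)=\mathbf 1[t\ge\tau]$ and $V_{k-1}(t)=\sup_c\mathbb E\,V_k(t+X_c)$. Backward induction gives $V_0(0)\ge\beta/2$. Choosing near-maximizers yields a deterministic strategy that sees only the rounded losses and reaches $\tau$ with probability at least $\beta/4$.

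*Removing adaptivity.* Apply Proposition 6 with $K=\ln(4/\beta)$ and $\eta=u/12$. Here $1\le K=O(\Lambda)$ and $B=O(\Lambda+\ln(e+\varepsilon))$, so $\min\{n,B^2\}=O(\Lambda^2M)$. We obtain a fixed query sequence with
$$\Pr[S\ge\varepsilon+u/2]\ge\beta\,e^{-C\sqrt\Lambda}/M .$$
On this event, $1-e^{\varepsilon-S}\ge u/4$. Since $u\beta=v/(8\Lambda)$, equation (1) yields (6). ∎

## B Other Proofs

**Proof of Lemma 7.** Let $w=1/(2m+1)$, and let $R\ge3$ be an integer. Start from the background
$$f_0(x)=\exp\big(-\tfrac a2\lceil(|x|-2)_+\rceil\big)\,\mathbf 1[|x|\le R].$$
We modify it inside $[-1,1]$ to obtain an even step function $f$.

- On the *spike* $[-w/2,w/2]$, set $f=e^{a/2}$.
- For $c=1,\dots,m$, let the *slot* $I_c$ be the interval of length $w$ centered at $2cw$. For each atom $y$ of $\mu_c$, reserve a subinterval of $I_c$ of length $w\mu_c(\{y\})$, keeping these subintervals disjoint. On this *pit* with label $y$, and on its mirror image, set $f=e^{-a/2-\gamma y}$. This is below $1$ because $\gamma\le a/4$.

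Let $Z=\int f$ and $p=f/Z$. We have $2\le Z\le we^{a/2}+4+4/a$. The mass $\rho=we^{a/2}/Z$ of the spike is therefore at least $\rho_0$.

For a shift $s$ and a noise value $x\sim p$, the loss is $\ln(f(x)/f(x-s))$. It is infinite only if $|x|>R-1$, which has probability at most $e^{-a(R-2)/2}$. Choose $R$ so that this is at most $\zeta/n$. Distinguishing events then contribute at most $\zeta$ to (1).

Call a round a *hit with label $y$* if $x$ is in the spike and $x-s$ is in a pit with label $y$. Its loss is $a+\gamma y$. Every other finite loss is at most $a/2+\gamma$:

- If $x$ is in the spike and $x-s$ is not in a pit, then $f(x)=e^{a/2}$ and $f(x-s)\ge1$.
- If $x-s$ is in a pit and $x$ is not in the spike, then $f(x)\le1$ and $f(x-s)\ge e^{-a/2-\gamma}$.
- Otherwise, $f(x)/f(x-s)\le f_0(x)/f_0(x-s)\le e^{a/2}$.

If all losses are finite and some round is not a hit, then
$$S\le(n-1)(a+\gamma)+a/2+\gamma=\varepsilon,$$
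and the contribution to (1) is zero. If all rounds are hits, with labels $y_1,\dots,y_n$, then $(1-e^{\varepsilon-S})_+=\psi(y_1+\dots+y_n)$.

The slots and their mirror images are at mutual distance at least $w$. A translate of the spike thus overlaps at most one of them in positive length. For every shift $s$, there is consequently a $c$ such that each label $y$ is hit with probability at most $\rho\mu_c(\{y\})$. This proves $\delta_n^{na}\le\rho^nV^{na}+\zeta$.

For $s=-2cw$, these probabilities equal $\rho\mu_c(\{y\})$. The analyst reads the label from the answer and can follow any adaptive strategy of the game. This proves $\delta_n^{ad}\ge\rho^nV^{ad}$. ∎

**Proof of Theorem 8.** We use $m=n+1$ measures. For $j\le n$, bet $j$ has stake $3^{j-n}$. It returns plus its stake with probability $\delta/3$, and minus its stake otherwise. The last measure always returns $0$.

A fixed sequence has a positive sum only if its winning bets carry more than half of the total stake. By Markov's inequality, $V^{na}\le2\delta/3$. With $\zeta=\delta/3$, Lemma 7 gives $\delta_n^{na}\le\delta$.

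The adaptive player places bets $1,2,\dots$ until the first win and then plays $0$. Since $3^j-\sum_{i=1}^{j-1}3^i\ge3$,
$$V^{ad}\ge\big(1-(1-\delta/3)^n\big)\,\psi(3^{1-n})\ge(1-e^{-n\delta/3})\,\psi(3^{1-n}).$$

We have $(4/3)^n/n^2\ge0.15$ for all $n\ge1$, with the minimum at $n=7$. Thus $\gamma3^{1-n}\ge37.5\,(4/3)^n/n^2>5$, and $\psi(3^{1-n})\ge0.993$. Moreover, $a\ge100n$, so
$$\rho^n\ge1-5n(2n+3)e^{-50n}\ge0.999 .$$
Lemma 7 now gives the first lower bound. The second follows because $1-e^{-t/3}$ is increasing and concave in $t$, and $0.99(1-e^{-1/3})>1/4$. ∎

**Proof of Theorem 9.**

*Part 1.* The function $\Gamma(x)=\sup_c\mathbb E(1-e^{\varepsilon-x-L_c})_+$ is nondecreasing on $\mathbb R\cup\{\infty\}$ and at most $1$. Let $L$ be the loss of the first query. Pairing this query with any fixed second query shows that $\Pr[L\ge x]\,\Gamma(x)\le\delta$ for all $x$. Hence $\Pr[\Gamma(L)>t]\le\delta/t$ for $t>0$. An adaptive analyst obtains at most
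$$\mathbb E\,\Gamma(L)\le\int_0^1\min\{1,\delta/t\}\,dt=\delta(1+\ln(1/\delta)).$$

*Part 2.* Fix an integer $t\ge1$, and set $u=1/(t+2)$ and $\theta=2^{-3t}\psi(u)$. The game has $m=t+1$ measures:

- The *probe* returns $-(t+1-r)u$ with probability $2^{-r}$, for $r=1,\dots,t$.
- For $r=1,\dots,t$, *bet $r$* returns $(t+2-r)u$ with probability $2^{r-3t}$.

All remaining probability leads to elimination. An adaptive player first plays the probe, observes $r$, and then places bet $r$. Each $r$ contributes $\theta$, so $V^{ad}\ge t\theta$.

For fixed sequences, we use $\psi(ku)\le k\psi(u)$ for integers $k\ge1$. Two probes yield $0$. Two bets yield at most
$$2^{-4t}\psi(2)\le2(t+2)2^{-t}\theta\le3\theta .$$
The probe and bet $r$, in either order, yield
$$\sum_{r'=r}^t2^{r-r'-3t}\,\psi\big((r'-r+1)u\big)\le\theta\sum_{k\ge0}(k+1)2^{-k}=4\theta .$$
Thus $V^{na}\le4\theta$.

Apply Lemma 7 with $\zeta=\rho_0^2\theta$, and set $\delta=5\rho^2\theta$. Then $\delta_2^{na}\le\delta$ and $\delta_2^{ad}\ge t\delta/5$. For fixed $\varepsilon$, both $\rho_0$ and $\psi(u)$ are of order $1/t$, so $\ln(1/\delta)=3t\ln2+O_\varepsilon(\ln t)$. Since $15\ln2<11$, the claim holds for all sufficiently large $t$. ∎
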